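# Universal Limits for Fully Grown Trees and Hypothesis Testing with Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trees in a random forest typically use the same responses to choose their splits and to predict, and are grown until their leaves hold only a few observations. The limiting behavior of such trees has remained unknown. We show that, for CART with balanced splits and random feature selection, the predictions converge in total variation to a law that is *universal*. It depends on the data only through the conditional law of the response at the test point, and not on the covariate distribution or on the regression function elsewhere. This limit can differ from the conditional law itself. Universality implies that the test which exchanges trees between an original and a permuted forest is asymptotically valid for conditional independence, with dependent covariates and no knockoffs. It also identifies what a subsampled forest of these trees estimates. Under independent additive noise with exponential tails, the forest converges to the regression function plus a constant, and the constant vanishes for symmetric noise.

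## 1 Introduction

Random forests (Breiman, 2001) are routinely used to decide which features matter. The scientific question is usually whether features $X_S$ say anything about a response $Y$ once the remaining features are known, that is, whether

$$H_0:\quad Y\perp X_S\mid X_{-S} \tag{1.1}$$

fails. The usual computation shuffles $X_S$, refits the forest and compares accuracies. Shuffling also destroys the dependence between $X_S$ and $X_{-S}$, so the two forests see different covariate distributions even under $H_0$. The goal of this paper is to show that fully grown trees eventually forget this difference.

### 1.1 Permutation Tests

Coleman, Peng and Mentch (2019) proposed calibrating the comparison by exchanging trees between the two forests, which avoids all further refitting. Their formal null hypothesis is equality of expected errors, and they note that (1.1) neither implies nor follows from it. They nevertheless anticipate that trees from the two forests share a distribution when $X_S$ is irrelevant.

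Their theory assumes that a tree has a limit in law, and their Proposition 1 identifies this limit with the law of $Y\mid X=x$. The argument treats the noise of the observation sharing a leaf with $x$ as a typical draw. That step is unavailable for CART, whose leaves depend on the noise, and Section 4 shows that the conclusion can fail. We prove that a limit exists nonetheless, and that under (1.1) it is the same for both forests.

Exact tests of (1.1) are available when the law of $X_S\mid X_{-S}$ is known (Candès et al., 2018). Otherwise some restriction is necessary (Shah and Peters, 2020), and ours is Hölder continuity of any positive order. Ai and Niu (2026) also calibrate conditional independence tests by marginal permutation, refitting their statistics for each permutation.

### 1.2 Related Work on Random Forests

Mentch and Hooker (2016) gave central limit theorems for forests centered at their own expectations. Results that identify the center generally require either honest trees, which split and predict with different responses (Wager and Athey, 2018; Bladt and Lemvig, 2026), or leaves of growing size (Meinshausen, 2006; Klusowski and Tian, 2024). Scornet, Biau and Vert (2015) proved consistency for fully grown CART trees with additive regression functions and Gaussian noise. They assume a hypothesis (H2) limiting the dependence between leaves and noise.

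That dependence has visible effects. Wager (2014) and Phelps, Lizotte and Woolford (2025) document bias in CART, and *Inconsistency of Deep Random Forests* (2026) gives an example with asymptotic bias. We know of no earlier valid proof that a fully grown CART prediction has a limit law in dimension two or more.

Section 2 describes the trees and the test. Section 3 establishes the limit theorem and its consequences, and Section 4 shows that the limit is not the conditional law in general. Technical proofs are collected in Appendix A.

## 2 Overview of the Trees and the Testing Procedure

Let $\mathcal D_n$ consist of $n$ iid copies of $(X,Y)\in[0,1]^p\times\mathbb R$. Write $\nu_x$ for the law of $Y$ given $X=x$ and $\|\cdot\|$ for total variation distance.

**Condition 1.** There are $K<\infty$ and $\eta\in(0,1]$ such that $X$ has a density $f$ with $1/K\le f\le K$,

$$|f(x)-f(x')|+\|\nu_x-\nu_{x'}\|\le K|x-x'|^\eta\quad\text{for all }x,x',$$

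and each $\nu_x$ has positive variance and kurtosis at most $K$.

This covers Hölder regression functions with Gaussian or gamma noise, for instance. It also covers binary responses with a Hölder success probability bounded away from 0 and 1.

**Condition 2.** Fix an integer $s\ge1$, a number $\gamma\in(0,1/5]$, and a law $\Xi$ on nonempty subsets of $\{1,\dots,p\}$ that gives every singleton positive probability. Each node with $N>s$ observations independently draws its candidate features from $\Xi$. A cut along a candidate feature is *admissible* if it leaves at least $\gamma N$ observations on each side. The node uses the admissible cut that most reduces the residual sum of squares, with ties broken by feature index and then from left to right. The threshold is midway between the two flanking observations. Leaves predict their average response.

Balanced cuts and a positive chance of splitting on each feature are the usual regularity conditions (Meinshausen, 2006; Wager and Athey, 2018). Honesty is not assumed. The requirement on $\Xi$ holds for `mtry` $=1$ and for the Poisson `mtry` used by Athey, Tibshirani and Wager (2019). We write $T_k(x)$ for the prediction of such a tree grown on $k$ iid observations.

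### 2.1 Testing Procedure

The test of Coleman et al. (2019) proceeds as follows.

1. Form $\mathcal D_n^\pi$ by applying a uniform random permutation to the rows of the columns $X_S$.
2. Grow $B$ trees from each dataset, on independently drawn subsamples of $k$ distinct rows.
3. On an independent iid test set $\mathcal T$ of size $N_t$, compute $\Delta_0$, the MSE of the permuted forest minus that of the original forest.
4. Divide the $2B$ trees at random into two forests of size $B$ and recompute the difference. Repeating this gives $\Delta_1,\dots,\Delta_{N_0}$.
5. Report $\tilde p=(1+\#\{t\ge1:\Delta_t\ge\Delta_0\})/(N_0+1)$.

## 3 Theoretical Justification

### 3.1 Asymptotic Behavior of Trees

Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $p,s,\gamma,\Xi,K,\eta$ and the number $q$ of test points.

**Theorem 1.** *Assume Condition 2. To every law $\nu$ with positive variance and finite fourth moment there corresponds a law $\Lambda(\nu)$, depending otherwise only on $(p,s,\gamma,\Xi)$, with the following property. Under Condition 1, for all $q\ge1$ and $k\ge2$,*

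$$\int\Big\|\mathcal L\big(T_k(x^1),\dots,T_k(x^q)\big)-\bigotimes_{v=1}^q\Lambda(\nu_{x^v})\Big\|\,dx^1\cdots dx^q\le C(\log k)^{-c}.$$

*The map $\Lambda$ commutes with the transformations $y\mapsto\mu+\sigma y$, $\sigma\neq0$.*

The difficulty is that the data in a node are conditioned on all earlier splits. The proof has three parts. First, very near a typical test point this conditioning is almost invisible. Second, during a long run of splits on one feature, trees started from different intervals reach exactly the same node. Third, successive runs on all $p$ features occur often enough that imposing them at a random scale barely changes the tree. These runs erase its history.

### 3.2 The Data Near a Test Point

The *gap* of a cut is the closed interval between its flanking observations. We take $k$ large and call errors of order $k^{-c}$ *negligible*.

**Lemma 1.** *There are $\beta\in(0,1/4]$ and $\gamma'>0$ such that, with $a=\eta\beta/2$, the following hold outside an event of negligible probability.*

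*(i) Every box holding $N\ge\gamma k^{a/8}$ observations has volume between $cN/k$ and $CN/k$. Each admissible cut of it leaves both children at least a fraction $\gamma'$ of the side, and has a gap of at most $k^{-a/10}$ times the side.*

*(ii) On the path to a given point, every node with at most $k^a$ observations has all sides at most $k^{-2\beta}$.*

Choose an integer $j$ and define $R$ by

$$2^{j+1}\le a\log_2k\le2^{j+3},\qquad R=2^{\lfloor c_0j\rfloor}, \tag{3.1}$$

where $c_0>0$ is a small constant fixed in Section 3.4. Thus $R$ is of the order of a small power of $\log k$.

Let the $q$ test points be independent and uniform on $[0,1]^p$. We define the following objects for each test point $x$, suppressing its index.

- **Local parameters.** Partition $[0,1]^p$ into equal cubes of side about $k^{-\beta}$. Let $f^\circ$ and $\nu^\circ$ be the values of $f$ and $\nu$ at the center of the cube containing $x$.
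- **Scale and node.** Independently draw $b$ uniformly from $\{2^j,\dots,2^{j+1}-1\}$ and put $M=2^b\in[k^{a/8},k^a]$. Let $A=\prod_iA_i$ be the first node on the path to $x$ with at most $M$ observations, and let $w_i=|A_i|$.
- **Shape and cores.** The shape $(\ell_1,\dots,\ell_p)$ is the integer vector with $R2^{-\ell_i}\le w_i<2R2^{-\ell_i}$. The core $I_i$ is the dyadic interval of length $2^{-\ell_i}$ containing $x_i$.
- **Windows.** The window $J_i$ has length $w_i/R^2$ for $i\ge2$, and $|J_1|$ solves $kf^\circ|J_1|\prod_{i\ge2}w_i=M/R^2$. It is placed so that $x_i$ has relative position $U_i$ in it, where the $U_i$ are independent uniforms.
- **Record.** For each observation in $A$ whose first coordinate is in $J_1$, retain $(t_1,\dots,t_p,y)$. Here $t_i$ is the relative position of its $i$th coordinate in $J_i$, or the symbol $*$ if that coordinate is outside $J_i$.

To *refresh* the sample means the following. For each test point and each $i$, take the observations in $A$ whose $i$th coordinate lies in $I_i$, and redraw that coordinate independently and uniformly on $I_i\cap A_i$. The boxes $A$ are left as they were.

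**Lemma 2.** *Refreshing changes the joint law of the test points, scales, sample and boxes by at most $CR^{-1/2}$ in total variation.*

With $\lambda$ the uniform law on $[0,1]$, define

$$\mu_{M,\nu}=\frac M{R^2}\;\lambda\otimes\big(R^{-2}\lambda+(1-R^{-2})\delta_*\big)^{\otimes(p-1)}\otimes\nu .$$

Under the *ideal law*, the test points, scales and $U$'s are drawn as above. Given these, the records are independent Poisson processes with intensities $\mu_{M,\nu^\circ}$.

**Lemma 3.** *The joint law of the test points, scales, $U$'s and records is within $CR^{-1/3}$ of the ideal law.*

### 3.3 Coalescence of Trees

A *line tree* is a tree grown as in Condition 2 with a single feature. Its nodes are stretches of a sequence of responses.

Let $y$ be a sequence of length $N$, and take two line trees grown on any two sequences that contain $y$ as a stretch. A gap between consecutive terms of $y$ is *shared* if both terms lie in a stretch of $y$, of length at least $L$, that is a node of both trees. Let $u_L(y)$ be the largest fraction of unshared gaps over all such pairs of trees.

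Call a finite population *$K'$-regular* if its variance $\sigma^2$ is positive and its third absolute central moment is at most $K'\sigma^3$.

**Lemma 4.** *There are positive constants $c,C,\theta,L_*$, depending only on $K',\gamma,s$, with the following property. If $y$ is sampled without replacement from a $K'$-regular population of size at least $N/\theta$, and $L_*\le L\le N$, then*

$$\mathbb E\,u_L(y)\le C(L/N)^c+C/L .$$

### 3.4 Proof of Theorem 1

**Step 1: imposing runs.** We index the auxiliary draws as follows. Consider a node that contains test points, the lowest-numbered being $x^v$. If it is the $t$th node on the path to $x^v$ with size in $(2^{e-1},2^e]$, let it use the draw $\xi^v_{e,t}$. Balance gives $t\le\lceil1/\gamma\rceil$. Each node receives a fresh draw, so the tree has its usual law and is independent of the test points.

Put $M_i=M/R^{4i}$ for $0\le i\le p$. Let $\mathcal E^v_b$ be the event that $\xi^v_{e,t}=\{i\}$ whenever $M_i<2^e\le M_{i-1}$, for all $i$ and $t$. Its probability is at least $R^{-C}$, with $C$ independent of $c_0$. Events whose indices $b$ differ by at least $4p\log_2R$ are independent. Hence

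$$\Gamma_v=2^{-j}\sum_b\frac{1_{\mathcal E_b^v}}{P(\mathcal E_b^v)}$$

has mean 1 and variance at most $C2^{-j}R^C\log R$. Fix $c_0$ so that this is at most $CR^{-2}$.

Drawing the scales and then conditioning on the corresponding events multiplies the law of the draws by $\prod_v\Gamma_v$. This changes the law of the test points and tree by at most $C/R$, so we impose these events. By Lemma 1, the paths separate before reaching size $k^a$, up to negligible probability. The boxes are then determined without the imposed draws, so Lemma 3 continues to apply.

Below $A$, the path now passes through $p$ stages. Stage $i$ splits only on feature $i$ until at most $M_i$ observations remain.

**Step 2: a reference procedure.** The following procedure uses only a record, its scale and the test position $U$. Start with all entries of the record. At stage $i$, discard the current entries with $t_i=*$. Grow the line tree of the remainder along coordinate $i$, and follow $U_i$ until at most $M_i$ entries remain. After stage $p$, continue by the ordinary rule and output the leaf average. If no entries remain at some stage, output 0.

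Let $\Lambda_j(\nu)$ be the law of this output when $b$ and $U$ are uniform and the record is Poisson with intensity $\mu_{M,\nu}$. Coupling the responses gives

$$\|\Lambda_j(\nu)-\Lambda_j(\nu')\|\le k^a\|\nu-\nu'\|. \tag{3.2}$$

**Step 3: the tree agrees with the reference.** Outside an event of probability $C/R$, each $A$ lies in one cube of the partition and contains its windows. Given the sample, scales, boxes and such windows, the $U_i$ are still independent uniforms.

Suppose the tree and the reference hold the same observations when stage $i$ begins. Let $y$ be the $N$ responses that the reference retains, sorted by coordinate $i$. Let $g_0,\dots,g_N$ be the spacings of their relative positions. Both procedures grow line trees on sequences containing $y$, and neither line tree depends on $U_i$.

If $U_i$ falls in a shared gap, with $L=2M_i$, the two paths merge before the stage ends. By Cauchy–Schwarz, the conditional probability that they fail to merge is at most

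$$\Phi_i=\min\Big\{1,\ \Big[(Nu_L(y)+2)\sum_tg_t^2\Big]^{1/2}\Big\}.$$

This is a bounded function of the record, the scale and $U$. By Lemma 3 we may compute its mean under the ideal law, at a cost of $CR^{-1/3}$.

Under that law, stage $i\ge2$ begins with at least $\gamma M_{i-1}$ entries. Each is retained independently with probability $R^{-2}$ and receives an independent uniform position. Thus, given $N$, the sequence $y$ is a sample without replacement. Up to negligible probability, the sampling fraction is at most $2R^{-2}$ and $N\ge\gamma R^2M_i/2$. At stage 1 the sequence is iid, and may be viewed as a sample from a much larger iid population.

These populations are $K'$-regular for a fixed $K'$, up to negligible probability. To see this, standardize $\nu^\circ$. With probability $1-O(M^{-1/5})$, every response in the record has absolute value at most $M^{3/10}$. Given the positions, the population is one of $O(M^{2p})$ sets of entries cut out by boxes. Truncate $Y$ at $M^{3/10}$ and apply Bernstein's inequality to $Y$, $Y^2$ and $|Y|^3$. On any such set with at least $\gamma M_p$ entries, their averages are within $1/10$ of their means with probability $1-6\exp(-cM^{1/10}R^{-4p})$. A union bound proves the claim.

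Since $\mathbb E[(N+1)\sum_tg_t^2]\le2$, Lemma 4 and Cauchy–Schwarz give $\mathbb E\Phi_i\le CR^{-c}$.

If the paths merge at every stage, the two procedures finish with the same observations and test point, up to an increasing affine change of each coordinate. With the same remaining draws, they make the same prediction.

**Step 4: passing to the limit.** Combine Steps 1–3 with Lemma 3. By (3.2), replacing $\nu^\circ$ by $\nu_x$ costs $Ck^{a-\eta\beta}$. We obtain

$$\int\Big\|\mathcal L\big(T_k(x^1),\dots,T_k(x^q)\big)-\bigotimes_v\Lambda_j(\nu_{x^v})\Big\|\,dx^1\cdots dx^q\le C2^{-cj} \tag{3.3}$$

for every pair $(j,k)$ satisfying (3.1).

Apply (3.3) to the pure noise model $f\equiv1$, $\nu_x\equiv\nu$, with a value of $k$ that satisfies (3.1) for both $j$ and $j+1$. This gives

$$\|\Lambda_j(\nu)-\Lambda_{j+1}(\nu)\|\le C2^{-cj},$$

uniformly over $\nu$ with kurtosis at most $K$. So $\Lambda_j(\nu)$ converges to a law $\Lambda(\nu)$ at the same rate, and (3.3) yields the stated bound.

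Finally, $\Lambda(\nu)$ is the limit law of $T_k(X)$ for a uniform test point in the pure noise model. It therefore depends only on $\nu$ and $(p,s,\gamma,\Xi)$. It commutes with affine maps because these leave every split unchanged. ∎

### 3.5 Extension to Forests and Permutation Tests

We first identify the target of the forest $RF$ that averages $B$ subsampled trees. Put $m_\Lambda(x)=\int y\,\Lambda(\nu_x)(dy)$.

**Corollary 1.** *Assume Conditions 1 and 2, and that $\nu_x(|y|>t)\le Ke^{-t/K}$ for all $x$ and $t>0$. If $k\to\infty$, $k/n\to0$ and $B\to\infty$, then*

$$\mathbb E\big(RF(X)-m_\Lambda(X)\big)^2\to0 .$$

*If $Y=m(X)+\epsilon$ with $\epsilon$ independent of $X$, then $m_\Lambda=m+b_0$, where the constant $b_0$ depends only on the law of $\epsilon$ and on $(p,s,\gamma,\Xi)$. If $\epsilon$ is symmetric about zero, then $b_0=0$.*

For these trees, consistency under symmetric noise thus needs neither additivity of $m$ nor hypothesis (H2). We can now state the result for the test, in which constants may also depend on $N_t$.

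**Theorem 2.** *Assume Conditions 1 and 2, and let $\alpha\in(0,1)$.*

*(a) If $Y\perp X_S\mid X_{-S}$, then*

$$\mathbb E\Big[\big(P(\tilde p\le\alpha\mid\mathcal T)-\alpha\big)_+\Big]\le\frac{CB}{(\log k)^{c}}+\frac{5B^2k^2}{n}.$$

*(b) Suppose $Y=m(X)+\epsilon$, where $m$ is bounded and $\epsilon$ is independent, symmetric noise with exponential tails. Suppose $m(X)$ is not almost surely a function of $X_{-S}$, and fix $N_0\ge1/\alpha$. For every $\delta>0$ there are $N_t$ and $B$ such that $\liminf P(\tilde p\le\alpha)\ge1-\delta$ as $k\to\infty$ and $k^2/n\to0$.*

*Proof.* The subsamples use $2Bk$ rows, and the permuted ones borrow $X_S$ from $Bk$ rows. All these indices are distinct except with probability $\binom{3Bk}2/n$. When they are distinct, the trees are independent, and those in the permuted forest are grown on iid data from $P^\pi=P_{X_S}\otimes P_{(X_{-S},Y)}$.

(a) The covariate density under $P^\pi$ is a product of two marginals of $f$, so it is Hölder and bounded above and below. Under the null hypothesis, $P^\pi$ has the same conditional laws $\nu_x$ as the original data. Apply Theorem 1 to both distributions with $q=N_t$. On average over $\mathcal T$, the $2B$ prediction vectors are within $CB(\log k)^{-c}$ of an iid collection. For iid vectors, $\Delta_0,\dots,\Delta_{N_0}$ are exchangeable given $\mathcal T$, so the rejection probability is at most $\alpha$.

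(b) The conditional response laws under $P^\pi$ are mixtures of bounded translates of the noise, and they inherit Hölder continuity. So $P^\pi$ again satisfies Condition 1, and we may replace the trees by their limits. These have exponential tails by the proof of Corollary 1.

As $B\to\infty$, the original forest tends to $m$ and the permuted forest tends to a square-integrable function $\tilde m$ of $x_{-S}$. Thus $\Delta_0$ tends to the test average of $(Y-\tilde m)^2-(Y-m)^2$. This has mean $\mathbb E(m-\tilde m)^2>0$, so it is positive with probability at least $1-\delta/2$ for large $N_t$. Meanwhile $\Delta_1,\dots,\Delta_{N_0}$ tend to zero in probability, since two random halves of the pooled trees have asymptotically equal averages. Taking $B$ large completes the proof. ∎

## 4 An Example

With one feature and $s=1$, the tree is the nearest neighbor rule and $\Lambda(\nu)=\nu$. This identity does not persist in higher dimensions.

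**Proposition 1.** *Let $s=1$ and $\gamma=1/5$, and let $\Xi$ be uniform on singletons. There is an absolute constant $c_1>0$ such that, for all small $\varepsilon>0$ and $p=\lceil\log^3(1/\varepsilon)\rceil$,*

$$\Lambda(\mathrm{Bernoulli}(\varepsilon))(\{1\})\ge(1+c_1)\varepsilon .$$

Theorem 2(a) therefore covers cases in which both forests are biased. It holds because their biases are asymptotically identical. The example also shows that $\Lambda$ depends on $p$. Permuting irrelevant features preserves the limit law of a tree, whereas deleting them need not.

## 5 Discussion

A fully grown, balanced CART tree retains a trace of having selected on the responses, but asymptotically retains none of the covariate distribution. This is why a plain permutation can stand in for a knockoff when trees are exchanged between forests.

The results have limits. The rate in Theorem 1 is logarithmic, so Theorem 2 supports only a fixed or slowly growing number of trees. It does not exclude the finite-sample rejections of noise features reported by Mentch and Zhou (2022). The proof uses balanced cuts, singleton candidate sets and continuous covariates, and does not cover unrestricted CART on bootstrap samples. We also have no closed form for $\Lambda$.

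## Appendix A: Proofs of Technical Results

### Proof of Lemma 1

Apply Bernstein's inequality to all boxes with corners on the grid of mesh $1/k$, and sandwich any other box between two of these. With probability $1-C/k$, every box $D$ has a count between $kP_X(D)/2-C\log k$ and $2kP_X(D)+C\log k$. This gives (i), with $\gamma'$ independent of $a$.

The first $\lfloor\log k/(2\log(1/\gamma))\rfloor$ nodes on a path hold at least $\sqrt k$ observations. By a Chernoff bound, with probability $1-Ck^{-c}$ each singleton is drawn at least $c\log k$ times among them. Each such draw multiplies the corresponding side by at most $1-\gamma'$. This gives (ii) for small $\beta$. ∎

### Local approximations

Call a shape *usual* if $R2^{-\ell_i}\le k^{-2\beta}$ for all $i$, and $k\prod_iR2^{-\ell_i}$ is within a suitable constant factor of $M$. There are $O(\log^pk)$ usual shapes. By Lemma 1, $A$ has a usual shape up to negligible probability. In that case $|J_i|\le C|I_i|/R$ for all $i$.

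The *frame* of a shape is $\prod_iI_i$ enlarged about its center by the factor $4R+1$. It contains every box of that shape that contains $x$. Let $H$ be the union of the frames of usual shapes. We may assume that the test points lie in different cubes of the partition, at distance at least $10k^{-2\beta}$ from their boundaries. Each $H$ then lies within its cube.

Both $k|H|k^{-\eta\beta}$ and $k|H|^2$ are negligible. So, given the test points and scales, we may make either of the following replacements at negligible cost in total variation.

- **(A1)** On each $H$, replace the law of an observation by the multiple of $dx\otimes\nu^\circ$ with the same mass.
- **(A2)** Replace the observations in the sets $H$ by independent Poisson processes with intensities $kf^\circ dx\otimes\nu^\circ$.

### Proof of Lemma 2

Refreshing is a composition of $pq$ Markov kernels, and kernels contract total variation. It therefore suffices to treat one test point $x$ and one coordinate $i$.

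For an integer $\ell$, let $I^\ell$ be the dyadic interval of length $2^{-\ell}$ containing $x_i$. Define the *$\ell$-avoiding tree* using the same auxiliary draws as the true tree. At nodes containing $x$, it strikes out every candidate cut along feature $i$ whose gap meets $I^\ell$. The construction fails if no candidate remains.

Let $\mathcal G_\ell$ be generated by the test points, scales, draws and sample, with every $i$th coordinate that lies in $I^\ell$ replaced by a flag. The position, admissibility and criterion of each remaining candidate are $\mathcal G_\ell$-measurable. Hence so is the avoiding path to $x$.

Let $E_\ell$ be the event that $A$ has a usual shape with $\ell_i=\ell$. Let $E'_\ell\in\mathcal G_\ell$ be the same event for the corresponding node $A'$ of the avoiding tree. Under (A1), on $E'_\ell$ and given $\mathcal G_\ell$, the flagged coordinates of the observations in $A'$ are independent and uniform on $I^\ell$. They are also independent of the observations outside $A'$. Those observations, together with $\mathcal G_\ell$, determine the other test points' boxes. Thus the law of the test points, scales, sample and *avoiding* boxes, restricted to $E'_\ell$, is exactly invariant under the refresh.

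It remains to compare the two trees, which we do under the true law and on the event of Lemma 1(i). Let $G_\ell$ be the event that no node on the true path, with more than $k^{a/8}$ observations and $i$th side at least $R2^{-\ell}$, is cut along feature $i$ with a gap meeting $I^\ell$.

Given the tree and any node containing $x$, the test point is uniform on that node. A cut of a side of length $w$ therefore has a gap meeting $I^\ell$ with probability at most $2^{1-\ell}/w+k^{-a/10}$. These side lengths decrease geometrically, so $P(G_\ell^c)\le C/R$.

On $G_\ell\cap(E_\ell\cup E_\ell')$, the two paths agree down to $A$. Both $E_\ell$ and $E'_\ell$ then hold, and all boxes coincide. Up to negligible terms, the change in total variation is therefore at most a constant times

$$\sum_{\ell\le C\log k}P\big(G_\ell^c\cap(E_\ell\cup E'_\ell)\big)=2^{-j}\sum_{\ell\le C\log k}\mathbb E\big[n_\ell1_{G_\ell^c}\big],$$

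where $n_\ell$ counts the values of $b$ for which $E_\ell\cup E'_\ell$ holds.

A given node serves as $A$ for a bounded number of values of $b$. On either path, a bounded number of draws of $\{i\}$ moves the $i$th side out of $[R2^{-\ell},2R2^{-\ell})$. So $n_\ell$ has a geometric tail and $\mathbb En_\ell^2\le C$. By Cauchy–Schwarz, the display is at most $C2^{-j}(\log k)R^{-1/2}\le CR^{-1/2}$. ∎

### Proof of Lemma 3

We use the chaos expansion of a Poisson process (Last and Penrose, 2017, Chapter 18). Every square-integrable functional has the form $h=\mathbb Eh+\sum_{r\ge1}\mathcal I_r(h_r)$, with $\sum_rr!\|h_r\|_2^2=\operatorname{Var}h$. The multiple integrals satisfy $\|\mathcal I_r(g)\|_2^2\le r!\|g\|_2^2$.

Suppose the points of a Poisson process $\Pi$ are independently moved or deleted by a sub-Markov kernel $\kappa$. Then the integrals $\mathcal I'_r$ of the new process satisfy

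$$\mathbb E[\mathcal I_r'(g)\mid\Pi]=\mathcal I_r(\kappa^{\otimes r}g). \tag{A.1}$$

Indeed, conditioning sends the functional $\prod(1+u)$ to $\prod(1+\kappa u)$, and such products span a dense subspace. Likewise, $\mathbb E[\mathcal I_r(g)\mid\Pi\cap D]=\mathcal I_r(1_D^{\otimes r}g)$.

**Reduction to a kernel.** Given the sample and boxes, each test point is uniform on its box. Outside an event of probability $C/R$, we therefore have $I_i\subset A_i$, and $x_i$ is at least $|J_i|$ from the ends of $I_i$, for all $i$.

Put $\rho_i=|J_i|/|I_i|\le C/R$. Whatever the value of $U$, the refreshed record is generated from the original observations $(z,y)$ by the kernel

$$\kappa_A(z,y)=1_A(z)1_{I_1}(z_1)\,\rho_1\lambda\otimes\bigotimes_{i\ge2}\big[\delta_*+\rho_i1_{I_i}(z_i)(\lambda-\delta_*)\big]\otimes\delta_y .$$

The window lengths were chosen so that $\kappa_A$ maps $kf^\circ dz\otimes\nu^\circ$ to $\mu_{M,\nu^\circ}$ for every $A$.

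Fix a $[0,1]$-valued function of the test points, scales, $U$'s and records, and let $h$ be its average over the $U$'s. For a choice $\mathbf A$ of the $q$ boxes, let $F(\mathbf A)$ be the mean of $h$ given the sample, when these kernels generate the records. Let $h_0$ be its ideal mean given the test points and scales.

For test points $\mathbf x$ and usual shapes $\boldsymbol\ell$, define

$$Z(\mathbf x,\boldsymbol\ell)=\sup_{\mathbf A}|F(\mathbf A)-h_0|.$$

The supremum is over closed boxes of those shapes that contain the cores. By approximation from outside, rational boxes suffice. In view of Lemma 2, it is enough to show that $Z$ has mean at most $CR^{-1/3}$ at the shapes the tree selects.

**Fixed shapes.** Make the replacement (A2). Expanding the product gives $\kappa_A=1_A\sum_{V\subset\{2,\dots,p\}}a_V(A)\kappa_V$ with $|a_V|\le C$. Here $\kappa_V$ is the signed kernel, restricted to the frame, given by

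$$\kappa_V(z,y)=R^{-1-|V|}\prod_{i\in V\cup\{1\}}1_{I_i}(z_i)\;\lambda\otimes\bigotimes_{i\in V}(\lambda-\delta_*)\otimes\bigotimes_{i\ge2,\,i\notin V}\delta_*\otimes\delta_y .$$

It does not depend on $A$, and its support has intensity at most $CMR^{-1-|V|}$. By Cauchy–Schwarz, its squared operator norm between the two $L^2$ spaces is at most

$$C\,R^{-2-2|V|}\cdot MR^{-1-|V|}\cdot R^{2|V|}\cdot R^2/M\le C/R .$$

For $q$ test points, take the direct sum of these kernels. It is a combination of $q2^{p-1}$ terms, which we again index by $V$. By (A.1),

$$F(\mathbf A)-h_0=\sum_{r\ge1}\ \sum_{V_1,\dots,V_r}a_{V_1}\cdots a_{V_r}\,\mathbb E\Big[\mathcal I_r\big((\kappa_{V_1}\otimes\cdots\otimes\kappa_{V_r})h_r\big)\,\Big|\,\Pi\cap\textstyle\bigcup_vA^v\Big].$$

This conditional expectation is a composition of $2pq$ commuting conditional expectations, one for each face. Each runs through a filtration as its face moves. Applying Doob's inequality once per face, as in Cairoli (1970), bounds the $L^2$ norm of the supremum by $4^{pq}$ times that of the integral. Hence

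$$\mathbb EZ(\mathbf x,\boldsymbol\ell)\le4^{pq}\sum_{r\ge1}(CR^{-1/2})^r\le CR^{-1/2}.$$

**Selected shapes.** Let $\bar Z(\mathbf x,\boldsymbol\ell)$ be the average of $Z(\mathbf x',\boldsymbol\ell)$ as the first coordinate of each test point ranges over the first side of its frame. Given the sample and boxes, that coordinate is uniform on $A_1$, which occupies at least one fifth of this side. So the mean of $Z$ at the selected shapes is at most $5^q\,\mathbb E\max_{\boldsymbol\ell}\bar Z$.

Each frame consists of $4R+1$ dyadic slabs in the first coordinate, whose contents are independent under (A2). The variable $Z(\mathbf x',\boldsymbol\ell)$ uses only one slab from each frame. Changing one slab thus changes $\bar Z$ by at most $1/(4R+1)$. The bounded differences inequality and a union bound over $O(\log^{pq}k)$ shapes give

$$\mathbb E\max_{\boldsymbol\ell}\bar Z\le CR^{-1/2}+C\sqrt{(\log\log k)/R}\le CR^{-1/3}.\qquad∎$$

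### Proof of Lemma 4

We find a pattern that forces all line trees to make the same cuts, show that it has positive probability at every scale, and then combine the scales.

Fix a large integer $d$ and then a small $\varepsilon>0$, both depending only on $\gamma$. A block of length $D$ is a *staircase* if it contains $d$ adjacent segments, called *steps*, with lengths in $[(1-\varepsilon)D/d,\,D/d]$, such that after an increasing affine change of the values:

- the $t$th step has mean within $\varepsilon$ of $-t$;
- along each step, the partial sums lie on or below their chord and within $\varepsilon D/d$ of it.

The endpoints of the steps are *knots*, and the union of the steps is the *zone*. Block lengths are assumed large, which determines $L_*$.

**(a) Any line tree whose root contains a staircase has at least $7d/8$ of the steps as nodes.** The underlying fact, that this criterion peaks at changes in mean, is familiar from binary segmentation (Venkatraman, 1992).

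Measure positions and partial sums in units of $D/d$. For a node $[u,v]$ in the zone, let $W(t)$ be the partial sum minus its chord over $[u,v]$, and put $\omega(t)=\sqrt{(t-u)(v-t)}$. CART maximizes $|W|/\omega$ over admissible $t$. For these $t$ we have $\omega(t)\ge(v-u)\sqrt{\gamma/2}$.

Between adjacent knots, $W$ lies on or below its linear interpolant, while $\omega$ is strictly concave. So for any $z>0$,

$$W\le z\omega\text{ at two adjacent knots}\ \Longrightarrow\ W<z\omega\text{ strictly between them.} \tag{A.2}$$

As $\varepsilon\to0$, the partial sums approach the interpolant at integers of a parabola with second derivative $-1$. For small $\varepsilon$ this has two consequences.

First, $|W-\omega^2/2|\le1$. If $v-u$ exceeds a constant $d_0(\gamma)$, then $W>0$ on the admissible range and every maximizer lies in the middle third. Its neighboring knots are admissible, so by (A.2) the cut is at a knot.

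Second, suppose $u$ and $v$ are knots at least two steps apart. At interior knots, $W/\omega=\omega/2+o(1)$. The largest such value $z$ is attained at a central knot, which is admissible, and $z\ge1/2-o(1)$. Also $W\ge-\varepsilon$ everywhere. By (A.2), the cut is again at a knot.

Take any node in the zone and follow its leftmost and rightmost descendants until their lengths are at most $d_0$. The pieces split off along the way have knots at both ends, so they are divided into single steps. Hence all but length $2d_0$ of the node is covered by steps that are nodes.

Now consider the maximal nodes contained in the zone. Unless such a node is the root, its parent straddles an end of the zone. The straddling nodes form two chains with geometrically decreasing lengths. A maximal node of length at least 1 has a parent of length in $[1,d/\gamma]$, so there are $O_\gamma(\log d)$ of them. Shorter maximal nodes, and straddling leaves, lie within $1/\gamma$ of an end. Thus all but $O_\gamma(\log d)$ steps are nodes, which proves (a) for large $d$.

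**(b) A block is a staircase with probability at least some $c_*>0$, whatever values precede it.** For small $\theta$, Hölder's inequality shows that removing a fraction at most $\theta$ of a $K'$-regular population changes its variance by a factor at most 2 and leaves it $CK'$-regular. We may therefore work with the population remaining at the start of the block, standardized to mean 0 and variance 1. We use two published results.

- *Höglund (1978).* The standardized sum of $l$ draws without replacement from a regular population of size at least $2l$ is within $C/\sqrt l$ of normal in Kolmogorov distance.
- *Abramson and Pitman (2011, Theorem 1).* Let a sequence be exchangeable, with no two subsets having the same mean. Cut it into segments whose lengths are the cycle lengths of an independent uniform permutation. Sort the segments by decreasing mean, and cyclically shift each so that its partial sums lie below their chord. The result has the law of the original sequence.

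We may assume that there are no ties between subset means. The staircases constructed below have a fixed scale and a bounded shift, and these form a closed set. The bound for slightly perturbed populations therefore passes to the limit.

Let $\tau$, then $G$, be large constants, and let $\varepsilon'\le\varepsilon$ be small. Generate the cycles one at a time, each length being uniform on what remains. With probability at least $(\varepsilon'/2d)^d$, the first $d$ lengths lie in $[(1-\varepsilon')D/d,\,D/d]$. Condition on such lengths. The other, *short*, cycles have total length at most $\varepsilon'D$, and the expected number of length $l$ is at most $1/l$.

Draw the values of the short segments first. Consider $G$ adjacent intervals of width $(d+1)\tau/\sqrt D$ starting at 0. The expected number of short segments with mean in their union is at most

$$C\sum_{l\le\varepsilon'D}\frac1l\Big(Gd\tau\sqrt{l/D}+l^{-1/2}\Big)\le CGd\tau\sqrt{\varepsilon'}+C\le G/4 .$$

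By Markov's and Chebyshev's inequalities, with probability at least $1/2$ some interval contains none of these means and the short segments have total sum within $2\sqrt D$ of zero.

Place $d$ targets, spaced $\tau/\sqrt D$ apart, inside that free interval. Draw the long segments in turn, requiring each mean to be within $\varepsilon\tau/\sqrt D$ of its target. The values already drawn have sum $O(\sqrt D)$, so the remaining population has mean $O(D^{-1/2})$. By Höglund's bound, each requirement has conditional probability bounded below.

With probability $1-o(1)$, a long segment has sum of squares at most $10D/d$. Given its values, the maximal inequality for sampling without replacement shows that, with probability at least $1/2$, its centered partial sums have range at most $C_1\sqrt{D/d}$, where $C_1$ is absolute. Cyclic shifts preserve this range. It is at most $\varepsilon(D/d)\tau/\sqrt D$ once $\tau\ge C_1\sqrt d/\varepsilon$.

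On these events, sorting makes the long segments adjacent, and the rearranged block is a staircase. This proves (b).

**(c) Combining scales.** Fix a large integer $Q$. Level-0 blocks have length $L$, and a level-$r$ block consists of $Q$ blocks of level $r-1$. For a pair of line trees, let $u$ be the fraction of level-0 blocks in a given block that are not contained in a common node lying within $y$.

In a staircase, (a) shows that at least $3d/4$ steps are common nodes. For large $Q$, these contain at least half of the $Q$ sub-blocks. Cauchy–Schwarz and induction then give $u^2\le V$ for every pair of trees, where $V=1$ at level 0 and

$$V=\big(1-\tfrac12\,1\{\text{the block is a staircase}\}\big)\,\frac1Q\sum_{\text{sub-blocks}}V .$$

Let $v_r$ be the supremum of $\mathbb E[V^2\mid\text{preceding values}]^{1/2}$ over level-$r$ blocks and their histories. The average over sub-blocks is at most $v_{r-1}$ plus a martingale average with $L^2$ norm at most $v_{r-1}/\sqrt Q$. By (b),

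$$v_r\le\big(\sqrt{1-3c_*/4}+Q^{-1/2}\big)\,v_{r-1}.$$

For large $Q$ this decays geometrically.

Choose $r$ with $Q^r\le\sqrt{N/L}<Q^{r+1}$ and tile $y$ with level-$r$ blocks. The leftover fraction is at most $\sqrt{L/N}$. The gaps between level-0 blocks make up a fraction $O(1/L)$. The lemma follows. ∎

### Proof of Corollary 1

An observation in the leaf of $x$ spans, with $x$, a box containing fewer than $s$ other observations. The expected number of observations with this property is $O(\log^{p-1}k)$ (Lin and Jeon, 2006), and the property involves only the covariates. Hence

$$P(|T_k(X)|>t)\le C(\log k)^pe^{-t/K}.$$

By Theorem 1, for every $2\le k'\le k$ this probability is also at most $C(\log k')^pe^{-t/K}+C(\log k')^{-c}$. Take $\log k'$ of order $e^{t/(2pK)}$ when this gives $k'\le k$, and use the first bound otherwise. Then $P(|T_k(X)|>t)\le Ce^{-ct}$ uniformly in $k$.

Together with Theorem 1, this shows that $x\mapsto\mathbb ET_k(x)$ converges to $m_\Lambda$ in $L^2$. Hoeffding's (1948) variance bound for U-statistics gives

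$$\operatorname{Var}RF(x)\le(k/n+1/B)\operatorname{Var}T_k(x),$$

which proves the first claim. The remaining claims follow from the affine equivariance of $\Lambda$. ∎

### Proof of Proposition 1

Use the pure noise model. Put $L=\log(1/\varepsilon)$, $M'=\varepsilon^{-20}$ and $M''=L^2/\varepsilon$. We let $k\to\infty$ first, and $o(1)$ refers to $\varepsilon\to0$. Constants in this proof are absolute.

**Regularity of nodes.** Unions of cells of recursive partitions with at most $l$ cells pick out at most $(8p)^l\binom{N+l}l$ subsets of $N$ points. For $N\ge l$ uniform points, the Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001, Theorem 3.1) therefore gives

$$\mathbb E\sup_{\text{partitions}}\sum_{\text{cells }D}\big|P_N(D)-|D|\big|\le C\sqrt{(l/N)\log(epN/l)} .$$

Apply this separately to the ones and the zeros. Stopping at size $M''$ gives at most $5k/M''$ cells. So with probability $1-o(1)$, the test point's first node of size at most $M''$ has a proportion $(1+o(1))\varepsilon$ of ones.

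Next stop at size $M'$, and add one worst-case cut to each cell. With probability $1-o(1)$, in the test point's node, every coordinate of each response class is within Kolmogorov distance $\varepsilon^8$ of uniform.

**Reduction to a Markov chain.** Within that node, permuting one coordinate among observations with the same response preserves both the law of the sample and all earlier splits. Given the marginals, the coordinates are therefore independently shuffled within classes.

The remaining $O(L)$ splits use distinct features with probability $1-O(L^2/p)=1-o(1)$. Below size $M''$, each split then sees coordinates sampled without replacement from nearly uniform marginals. A quantile coupling matches its ordering, and the side taken by the test point, with those for iid uniform coordinates, except with probability $O(M''^2\varepsilon^8)$. The total error is $o(\varepsilon)$.

We may thus use the following chain. Order the $N$ current responses at random, make the CART cut, and enter a child of size $N'$ with probability $(N'+1/2)/(N+1)$. Starting with $r$ ones among $N$ responses, the chain predicts 1 with probability

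$$\frac rN\,\mathbb E\prod_t\frac{1+1/(2N_{t+1})}{1+1/N_t}, \tag{A.3}$$

where $N_t$ are the node sizes on the path to a marked one.

**Evaluation.** Factors from nodes of size at least $L$ have product at least $1-O(1/L)$. There are at least $cL$ such nodes. At each of them, balance separates the marked one from any other given observation with probability bounded below. Since $r\le2L^2$, with probability $1-o(1)$ no other one remains when the size first drops below $L$.

Let $z(N)$ be the expectation in (A.3) when $r=1$. CART then places the one in the smallest admissible child. That child has size $N'=\max(\lceil N/5\rceil,\varrho)$, where $\varrho$ is the rank of the one from the nearer end.

For $N\ge3$ we have $\mathbb EN'<N/2$, so Jensen's inequality gives $\mathbb E[1+1/(2N')]>1+1/N$. As $z(1)=z(2)=1$, induction gives $z(N)>1$ for $N\ge3$. Moreover $N'\ge3$ when $N\ge11$. Hence $z(N)\ge\min_{3\le t\le10}z(t)>1$ for all $N\ge3$. Substituting this into (A.3) proves the proposition. ∎

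## References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combinatorics, Probability and Computing* 20.

Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.

Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. *Annals of Statistics* 47.

Bladt, M. and Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.

Breiman, L. (2001). Random forests. *Machine Learning* 45.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités* IV.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B* 80.

Coleman, T., Peng, W. and Mentch, L. (2019). Scalable and efficient hypothesis testing with random forests. arXiv:1904.07830.

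Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Höglund, T. (1978). Sampling from a finite population: a remainder term estimate. *Scandinavian Journal of Statistics* 5.

*Inconsistency of Deep Random Forests* (2026). arXiv:2612.06569.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association* 101.

Meinshausen, N. (2006). Quantile regression forests. *Journal of Machine Learning Research* 7.

Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *Journal of Machine Learning Research* 17.

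Mentch, L. and Zhou, S. (2022). Getting better from worse: augmented bagging and a cautionary tale of variable importance. *Journal of Machine Learning Research* 23.

Phelps, N., Lizotte, D. J. and Woolford, D. G. (2025). Analyzing decision tree bias towards the minority class. arXiv:2501.04903.

Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics* 43.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Venkatraman, E. S. (1992). *Consistency Results in Multiple Change-Point Problems*. PhD thesis, Stanford University.

Wager, S. (2014). Asymptotic theory for random forests. arXiv:1405.0352.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association* 113.
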